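\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Xh}{\widehat{X}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Keys from Earlier Slots Cut the Delay of Secrecy:\\
The Exact Moderate Deviation Constant of a\\ Slotted Gaussian Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One message arrives in each slot of $n$ uses of a Gaussian wiretap channel, with
a power constraint in every slot. After a finite start-up period, each message
must be decoded by the end of its own slot with error probability $\epsilon$.
The whole infinite stream must be jointly secret, to within $\delta\le n^{-1/2}$
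in total variation. For $\epsilon\le n^{-1/2}$ and $\log(1/\epsilon)=o(n)$, we
prove that the best rate falls short of the secrecy capacity by
$(1+o(1))\sqrt{2V\log(1/\epsilon)/n}$, where
\[
V=\frac{(P+2)(P-Q)}{(P+1)^2(Q+2)}
\]
and $P>Q$ are the signal to noise ratios of the receiver and the eavesdropper.
This constant is smaller than the dispersion of the main channel without secrecy.
It is also at least $1+Q$ times smaller than the constant of any single-slot
wiretap code with error and leakage at most $\epsilon$. In the same regime we
obtain the exact cost of carrying urgent messages together with delay tolerant
traffic on a Gaussian channel.
\end{abstract}

\section{Introduction}

In Shannon's cipher system \cite{shannon}, secrecy comes from a shared key.
Wyner \cite{wyner} showed that channel noise can take the place of the key, up to
a rate $R_s$ called the secrecy capacity. General channels were treated in
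\cite{ck} and the Gaussian channel in \cite{lh}.

Shah, Parameswaran and Sharma \cite{sps} divided time into slots and asked what
is gained when earlier transmissions serve as keys for later ones. They reach the
capacity of the main channel when each message has to be secret on its own. The
guarantee was extended to a window of recent messages in \cite{ss}, and secure
multiplex coding \cite{kyo} gives a related one. If the messages must be
\emph{jointly} secret, however, Wyner's converse applies and no use of earlier
slots gives a rate above $R_s$.

Earlier slots can still help with delay. For fading channels this was shown in
\cite{khalil} and \cite{gungor}, where a key with no deadline is accumulated over
many fading states and is spent on messages that have one. We use the same
principle. In those papers the slot length tends to infinity first, so the effect
of the noise within a slot does not appear.

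That effect is the subject of finite blocklength theory \cite{ppv}. Without
secrecy, a code of length $n$ whose error probability $\epsilon$ decays
subexponentially loses about $\sqrt{2V_P\log(1/\epsilon)/n}$ in rate, where $V_P$
is the channel dispersion \cite{aw,pv}. For a wiretap code confined to one block,
the achievability bound of Yang, Schaefer and Poor \cite{ysp} pays one such term
for the receiver and another for the eavesdropper. Their converse, which builds
on \cite{htw}, has a constant $V_c$ that we recall in Section IV.

In this paper we find the exact loss on the slotted Gaussian wiretap channel, for
$\epsilon\le n^{-1/2}$ decaying subexponentially, when the code may use all
earlier slots and a finite start-up period. Secrecy is required jointly for the
entire stream and for every choice of messages. The answer is the constant $V$ of
the abstract. The slot length needed to come within $\rho$ of $R_s$ is about
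$2V\log(1/\epsilon)/\rho^2$, so a ratio of constants is a ratio of delays. With
signal to noise ratios of 20 dB and 10 dB, earlier slots shorten the delay by a
factor of more than 11 in this regime. With 30 dB and 20 dB the factor is more
than 100.

The difficulty is that each slot carries an urgent ciphertext together with key
material that can wait. Borade, Nakibo\u{g}lu and Zheng \cite{bnz} showed that,
on discrete channels without feedback, extra protection for some bits costs total
rate. Achievable rates with mixed deadlines are given in \cite{nik1,nik2}.
Second-order rates of Gaussian superposition codes are given in \cite{tssd}, and
Tan \cite{tan} recently determined the second-order region of the Gaussian
broadcast channel. There the two receivers have different noise levels and one
deadline, and Gaussian layers are singled out already at first order. Here there
is one noise level and two deadlines. Every way of layering a Gaussian input is
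then optimal at first order, and we must find the best one.

The usual pair of Gaussian layers does not attain $V$. We improve on it with a
hierarchy of random lists, each of which can be resolved by the receiver only
with small probability. For the converse we add to the noise a drift built from
the posterior mean of the codeword. This uses F\"ollmer's entropy bound
\cite{lehec} and the process underlying Eldan's stochastic localization
\cite{eldan}.

Section II describes the model. Section III states and proves the main theorem.
Section IV compares it with single-slot codes and applies the method to a channel
with no eavesdropper. Section V concludes.

On notation: logarithms are natural, $C(x)=\frac12\log(1+x)$, and $\|\cdot\|$ is
the Euclidean norm. We write $D(Y\|q)$ for the relative entropy of the law of $Y$
with respect to $q$, and $D(Y\|q\,|\,W)$ for its conditional version. Other
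notation follows \cite{ek}.

\section{Channel Model and Problem Statement}

In slot $k=1,2,\ldots$ Alice sends $X_k\in\mathbb{R}^n$ with $\|X_k\|^2\le nP$.
Bob receives $Y_k$, which is $X_k$ plus white Gaussian noise of variance 1. Eve
receives $Z_k$, which is $X_k$ plus white Gaussian noise of variance
$\sigma^2>1$. Put
\[
Q=P/\sigma^2,\qquad R_s=C(P)-C(Q).
\]
There is no feedback and no shared key. Only the two marginal channels matter, so
we take $Z_k$ to be $Y_k$ plus independent noise of variance $\sigma^2-1$.

\subsection{Encoder}
The code specifies a finite number $k_0$ of start-up slots. For $k>k_0$, a
message $W_k\in\mathbb{Z}_M$ arrives at the beginning of slot $k$. The input
$X_k$ is a function of the messages that have arrived and of Alice's private
randomness.

\subsection{Decoder}
At the end of slot $k>k_0$, Bob forms an estimate $\widehat W_k$ from
$Y_1,\ldots,Y_k$.

\medskip
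\textit{Definition 1}: Such a code is an $(n,M,\epsilon,\delta)$ \emph{stream
code} if the following hold.
\begin{itemize}
\item For every message sequence and every $k>k_0$,
$\Pr(\widehat W_k\ne W_k)\le\epsilon$.
\item For any two message sequences, the laws of $(Z_1,Z_2,\ldots)$ are within
$\delta$ in total variation.
\end{itemize}
Let $R^*(n,\epsilon,\delta)$ be the largest rate $\frac1n\log M$ of such a code.

\medskip
Throughout, $P$ and $Q$ are fixed, $n\to\infty$, and $\epsilon=\epsilon_n$
satisfies
\begin{equation}\label{regime}
\epsilon\le n^{-1/2},\qquad \Lambda:=\log(1/\epsilon)=o(n).
\end{equation}
We put $\nu=\sqrt{n\Lambda}$. Then $\sqrt n$, $n\epsilon$ and $\Lambda$ are all
$o(\nu)$, and $\nu=o(n)$.

\section{The Best Rate of the Slotted Wiretap Channel}

\begin{thm}\label{main}
Let $0<Q<P$, let $\epsilon$ satisfy (\ref{regime}), and let
$0<\delta=\delta_n\le n^{-1/2}$. Then
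\[
R^*(n,\epsilon,\delta)=R_s-(1+o(1))\sqrt{\frac{2V\log(1/\epsilon)}{n}},
\qquad V=V(P,Q)=\frac{(P+2)(P-Q)}{(P+1)^2(Q+2)}.
\]
\end{thm}

The answer does not depend on how small $\delta$ is. Both halves of the proof use
the constants
\[
a=\frac1{1+P},\qquad \kappa=\frac{1+a}{2+Q},\qquad
V_P=a^2P\Big(1+\frac P2\Big).
\]
Here $V_P$ is the dispersion of the main channel, and direct calculation gives
\begin{equation}\label{Vid}
V=V_P-\kappa^2Q\Big(1+\frac Q2\Big).
\end{equation}
We denote by $q$ the density of $\mathcal N(0,(1+P)I)$ in the dimension at hand.

\subsection{Proof of Achievability}

We first choose the layer that carries the urgent message. We then build a code
for one slot, and finally link the slots by keys.

Let $X\sim\mathcal N(0,PI_m)$ be jointly distributed with a random variable $T$.
Let $Y=X+N$ with $N$ standard normal and independent of $(T,X)$. Write
\[
f_T=\log\frac{p(Y|T)}{q(Y)}.
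\]
We have $\E e^{-f_T}=1$. For small $s>0$, Jensen's inequality gives
$\E e^{sf_T}\le\E e^{sf_X}<\infty$. Thus $f_T$ has a finite moment generating
function near zero.

\begin{lem}\label{aux}
For every $\eta>0$ there are $m$ and $T$ such that
\[
\E f_T\ge mR_s,\qquad \E\,\Var(f_T\,|\,T,X)\le m(V+\eta).
\]
\end{lem}

\textit{Proof}: Write $X=S+S'$ with independent $S\sim\mathcal N(0,(P-Q)I_m)$ and
$S'\sim\mathcal N(0,QI_m)$. We consider only variables $T$ that determine $S$.
For these, $\E f_T\ge I(S;Y)=mR_s$. Say that $T$ has \emph{type} $(t,r)$ if
\[
E=f_T-(1-t)f_S-tf_X
\]
has variance at most $mr$. The choice $T=S$ has type $(0,0)$.

\textit{Step 1: one refinement.} Let $N_0$ be standard normal, $c>0$ and
$\theta=\Pr(N_0>c)$. Let $v_0=\Var(f_X-f_S)/m$, which does not depend on $m$.
Suppose that $T$ has type $(t,r)$ with $t,r\in[0,1]$. We claim that in a larger
dimension there is a $T'$ of type
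\begin{equation}\label{refine}
(t',r')=\big(t+\theta(1-t),\ r+3\theta(1+\sqrt{v_0})^2/c^2\big).
\end{equation}

Take $\ell$ independent copies of $(T,X,Y)$ and denote them together by
$(\mathbf T,\mathbf X,\mathbf Y)$. Let $\mathbf E$ be the sum of the copies of
$E$. The variable $D=f_{\mathbf X}-f_{\mathbf T}$ is a sum of $\ell$ independent
copies of $(1-t)(f_X-f_S)-E$. Each has mean $\mu_0=I(X;Y|T)\ge0$ and variance
$\varsigma^2\le m(1+\sqrt{v_0})^2$. Put
\[
L=\big\lceil\exp(\ell\mu_0+c\varsigma\sqrt\ell)\big\rceil .
\]
Given $\mathbf T$, draw $L-1$ further independent vectors from the conditional
law of $\mathbf X$. Let $T'$ consist of $\mathbf T$ and the list of these vectors
and $\mathbf X$, in uniformly random order.

Given $T'$, the vector $\mathbf X$ is uniform on the list. Hence
$H=f_{T'}-f_{\mathbf T}$ satisfies $e^{H}=e^{D}/L+\Xi$, where $\Xi\ge0$ is the
contribution of the other $L-1$ vectors and $\E\,\Xi\le1$. Also $\E e^{-H}=1$.
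Since $H\ge D-\log L$, we get
\[
-H^-\le H-(D-\log L)^+\le\log(1+\Xi).
\]
Both $H^-$ and $\log(1+\Xi)$ exceed $x$ with probability at most $2e^{-x}$.
Therefore
\[
E':=f_{T'}-(1-t')f_{\mathbf S}-t'f_{\mathbf X}
=(1-\theta)\mathbf E+H-\theta D
=(1-\theta)\mathbf E+(D-\log L)^+-\theta D+O(1),
\]
where the last term is bounded in $L^2$ uniformly in $\ell$.

Apply the central limit theorem to $(\mathbf E,D)$. The second moments converge,
so the variances of Lipschitz functions converge too. This gives
\[
\lim_{\ell\to\infty}\frac{\Var E'}{\ell}
=\Var\Big((1-\theta)N_1+\varsigma\big[(N_0-c)^+-\theta N_0\big]\Big),
\]
where $(N_0,N_1)$ is jointly normal and $\Var N_1=\Var E$. Because
$\E[N_0(N_0-c)^+]=\theta$, the bracket is uncorrelated with $N_0$, and hence with
$N_1$. Its variance is at most $\E[((N_0-c)^+)^2]\le2\theta/c^2$, since
$\Pr(N_0>c+x)\le\theta e^{-cx}$. The limit is thus at most
$mr+2\theta\varsigma^2/c^2$. A large $\ell$ gives (\ref{refine}).

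\textit{Step 2: iteration.} Let
\[
t^*=\frac{P-Q}{(P+1)(Q+2)}\in(0,1).
\]
Start from $T=S$ and refine $\lceil\theta^{-1}\log\frac1{1-t^*}\rceil$ times.
Each step multiplies $1-t$ by $1-\theta$, and the total increase in $r$ is
$O(c^{-2})$. As $c\to\infty$ we obtain types $(t,r)\to(t^*,0)$.

\textit{Step 3: the variance.} Put $z=(1-t)/(1+Q)$. The part of $(1-t)f_S+tf_X$
that depends on the noise is
\[
\ip{aX-zS'}{N}-\tfrac12(1-a-zQ)\|N\|^2 .
\]
Its expected conditional variance is $mV_t$, where by (\ref{Vid})
\begin{equation}\label{Vt}
V_t=a^2P-2azQ+z^2Q+\tfrac12(1-a-zQ)^2=V+Q\Big(1+\frac Q2\Big)(z-\kappa)^2 .
\end{equation}
At $t=t^*$ we have $z=\kappa$. By the triangle inequality, a variable of type
$(t,r)$ has $\E\,\Var(f_T|T,X)\le m(\sqrt{V_t}+\sqrt r)^2$. The lemma follows.
\done

A \emph{slot code} with $M$ messages is a random pair $(U,X)$, with $U$ uniform
on $\mathbb Z_M$ and $X\in\mathbb R^n$, $\|X\|^2\le nP$, together with a rule for
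estimating $U$ from $Y=X+N$.

\begin{lem}\label{slot}
Fix $c>\sqrt{2V}$ and let $\log M\le nR_s-c\nu$. For large $n$ there is a slot
code with $M$ messages, error probability at most $\epsilon/2$, and
$I(X;Y)>nC(P)-c\nu$.
\end{lem}

\textit{Proof}: Choose $\eta>0$ with $c_1=\sqrt{2(V+\eta)}<c$, and take $m,T$
from Lemma \ref{aux}. Let $\ell=\lfloor n/m\rfloor$ and let $\Pi$ be the law of
$\ell$ independent copies $(\mathbf T,\mathbf X,\mathbf Y)$. The remaining
$n-\ell m$ inputs are zero. Put $I_0=\E f_T$ and
\[
\Lambda'=\Lambda+\log\Lambda,\qquad
\lambda=\sqrt{\frac{2\Lambda'}{\ell m(V+\eta)}},\qquad
\psi(T,X)=\log\E[e^{-\lambda f_T}|T,X].
\]
Subtract $\E[f_T|T,X]$ from $f_T$ and use Jensen's inequality. This gives
$\E\psi\le-\lambda I_0+\frac12\lambda^2m(V+\eta)+O(\lambda^3)$. Moreover
$-\lambda\E[f_T|T,X]\le\psi\le\E[e^{-\lambda f_T}-1|T,X]$, so
$\Var\,\psi=O(\lambda^2)$.

Let $\Omega$ be the event that $\|\mathbf X\|^2\le\ell mP$ and that the sum of
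the $\ell$ copies of $\psi$ exceeds its mean by at most two standard deviations.
Then $\Pi(\Omega)\ge\frac12-\frac14$, so
$\widetilde\Pi=\Pi(\cdot|\Omega)\le4\Pi$. On $\Omega$,
\[
\log\E[e^{-\lambda f_{\mathbf T}}|\mathbf T,\mathbf X]
\le-\lambda\ell I_0+\Lambda'+o(\Lambda).
\]
By Chernoff's bound, $\widetilde\Pi(f_{\mathbf T}\le\tau)\le e^{-\Lambda'}$ for
some $\tau=\ell I_0-c_1\nu-o(\nu)$.

For large $n$ we have $M\le e^{\tau-\Lambda'}$. Let $M'$ be the largest multiple
of $M$ not exceeding $e^{\tau-\Lambda'}$, so that
$\log M'=\ell I_0-c_1\nu-o(\nu)$. Draw $\mathbf t(1),\ldots,\mathbf t(M')$
independently from $\widetilde\Pi_{\mathbf T}$. Let $J$ be a uniform index, let
$U=J\bmod M$, and draw $X$ from $\widetilde\Pi(\cdot|\mathbf t(J))$. Bob looks
for the unique $j$ with $p(\mathbf Y|\mathbf t(j))>e^\tau q(\mathbf Y)$, where $p$
is computed under $\Pi$. By Markov's inequality, a wrong $j$ passes with
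probability at most $4e^{-\tau}$. The probability $P_e$ of an error in $J$
therefore has mean at most $5\epsilon/\Lambda$ over the codebook.

Now $I(X;Y)=I(J;Y)+I(X;Y|J)$. By Fano's inequality the first term has mean at
least $\log M'-o(\nu)$. The mean of the second is
$I(\mathbf X;\mathbf Y|\mathbf T)$ under $\widetilde\Pi$. This is at least
\[
\E_{\widetilde\Pi}[f_{\mathbf X}-f_{\mathbf T}]-D(\widetilde\Pi\|\Pi)
\ge\ell(mC(P)-I_0)-2\sqrt{\Var_\Pi(f_{\mathbf X}-f_{\mathbf T})}-\log4,
\]
by the Cauchy--Schwarz inequality. The variance is $O(n)$. Hence
\[
\big[nC(P)-I(X;Y)\big]+\nu\sqrt\Lambda\,P_e/\epsilon
\]
has mean at most $c_1\nu+o(\nu)$. Both terms are nonnegative. A codebook that
does no worse than the mean has $I(X;Y)>nC(P)-c\nu$ and
$P_e=O(\epsilon/\sqrt\Lambda)$. \done

In the next lemma $n$ is fixed.

\begin{lem}\label{link}
Suppose that a slot code with $M\ge2$ messages has error probability at most
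$\epsilon/2$ and $I:=I(X;Y)>\log M+nC(Q)$. Then an $(n,M,\epsilon,\delta)$ stream
code exists for every $\delta>0$.
\end{lem}

\textit{Proof}: Take any $\gamma>0$ with $5\gamma\le I-\log M-nC(Q)$. An
\emph{epoch} is a run of $K$ slots. Put
\[
K'=K-\lceil\sqrt K\rceil,\qquad K^+=\lceil(1+\gamma/\log M)K\rceil .
\]
At the start of an epoch Alice draws $G$ uniformly from
$\lceil e^{K(I-\log M-2\gamma)}\rceil$ values. In its $k$th slot she is given
$U_k\in\mathbb Z_M$ and sends $x(G,U^k)$, where $U^k=(U_1,\ldots,U_k)$. The
vectors $x(g,u^k)$ form a tree code. We draw them independently, each from the
law of $X$ given $U=u_k$.

We claim that for all large $K$ there is a tree with the following properties,
when $U^K$ is uniform and independent of $G$.
\begin{enumerate}
\item[(i)] For each $k$, the decoder of the slot code finds $U_k$ from $Y_k$ with
error probability at most $0.6\epsilon$.
\item[(ii)] Bob can find $(G,U^{K'})$ from $Y^K$ with an error probability that
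tends to zero as $K\to\infty$.
\item[(iii)] There is a map $h$ into $\mathbb Z_M^{K^+}$ such that
$(h(G,U^{K'}),Z^K)$ is within $O(1/K)$, in total variation, of a uniform key
paired with an independent copy of $Z^K$.
\end{enumerate}

The error probability in (i) is an average of at least $e^{K\gamma}$ independent
variables in $[0,1]$, and its mean is at most $\epsilon/2$. By Hoeffding's
inequality and a union bound, (i) holds with probability tending to one.

For (ii), let $i(x;y)$ be the information density of the slot code. Bob chooses
any path $(g,u^K)$ such that
\[
\sum_{k=j+1}^K i\big(x(g,u^k);Y_k\big)\ge(K-j)(I-\gamma)
\qquad\text{for all }0\le j<K'.
\]
The true path passes with probability tending to one, by the strong law of large
numbers. On a wrong branch the vectors are independent of $Y^K$, and averaging
over the symbols $u_k$ gives them the law of $X$. By Markov's inequality, the
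expected number of passing paths with a wrong $g$ is therefore at most
$2e^{-K\gamma}$. For paths whose first error is at position $j+1\le K'$, it is at
most $M^{K-j}e^{-(K-j)(I-\gamma)}\le e^{-(K-j)\gamma}$. Since $K-j>\sqrt K$, the
total tends to zero. So some tree satisfies both (i) and (ii).

For (iii) we use privacy amplification in the following form
\cite[Lemma 2]{ysp}. Let $A$ be uniform on $N_A$ points. Suppose that, after mass
at most $\beta$ is removed, each conditional density $p(z|A)$ is at most
$e^\tau q'(z)$ for a fixed density $q'$. Then some map $h$ into $N_h$ points puts
$(h(A),Z)$ within $\beta+\frac12(N_he^\tau/N_A)^{1/2}$ of a uniform variable
paired with an independent copy of $Z$.

Take $q'=\mathcal N(0,(P+\sigma^2)I)$. For every path, Eve's log likelihood ratio
against $q'$ has mean at most $KnC(Q)$ and variance $O(K)$. So we may take
$\tau=K(nC(Q)+\gamma)$ and $\beta=O(1/K)$. The same values serve for
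$A=(G,U^{K'})$, by averaging over the last $K-K'$ symbols. Since
$N_he^\tau/N_A\le e^{-K\gamma+O(\sqrt K)}$, (iii) follows.

Now use epochs of lengths $K_0,K_1,\ldots$ with $K_{j+1}=K_j^+$, and a fresh $G$
in each. Epoch 0 is the start-up period, in which Alice draws the $U_k$ at
random. In each later epoch, $U_k$ is the current message plus the $k$th symbol
of the key $h(G,U^{K'})$ of the preceding epoch. Bob computes that key by (ii)
and subtracts it from his estimate of $U_k$.

Let $\delta_j$ be the distance in (iii) for epoch $j$. The $K_j$ grow
geometrically. We can thus choose $K_0$ so that
$\sum_j\delta_j\le\min(\delta/2,\,0.1\epsilon)$ and every error probability in
(ii) is at most $0.1\epsilon$.

Fix any message sequence. A key that is uniform and independent of Eve's past
outputs makes the next $U^K$ uniform and independent of those outputs. By
induction, Eve's outputs through epoch $j$ and the key of epoch $j$ are therefore
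within $\delta_0+\cdots+\delta_j$ of a product law. Under this law the key is
uniform, and the law does not depend on the messages. This proves secrecy for
every finite horizon, and hence for the infinite one. It also shows that each
$U^K$ is within $0.1\epsilon$ of uniform. The error probability of a message is
then at most $(0.6+0.1)\epsilon+(0.1+0.1)\epsilon<\epsilon$. \done

For $c>\sqrt{2V}$ take $M=\lfloor e^{nR_s-c\nu}\rfloor$. The slot code of Lemma
\ref{slot} has $I(X;Y)>\log M+nC(Q)$, so Lemma \ref{link} applies. This proves
achievability in Theorem \ref{main}.

\subsection{Proof of the Converse}

The main step concerns a single slot. The variable $F$ will stand for Bob's
earlier outputs.

\begin{lem}\label{conv}
Let $W$ be uniform on $M$ points and independent of $F$, with
$\log M\ge nR_s-o(n)$. Let $\|X\|^2\le nP$, and let $Y,Z$ be the channel outputs,
with noise independent of $(F,W,X)$. If $W$ can be found from $(F,Y)$ with error
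probability at most $\epsilon$, then
\[
\Delta:=nR_s-I(X;Y|F)+I(X;Z|F)\ \ge\ \sqrt{2V}\,\nu-o(\nu).
\]
\end{lem}

\textit{Proof}: We may assume $\Delta\le\sqrt{2V}\nu$. We will move $Y$ to a
nearby vector $Y'$. The move is too small to spoil decoding, so $I(W;Y')$ is
almost as large as $I(W;Y)$. Yet it lowers $D(Y\|q\,|\,W)$ by about
$\sqrt{2V}\nu$, while it can lower $D(Y\|q)$ by little more than $\Delta$.

\textit{Step 1: standard facts.} Consider first any law of $(W,X)$ with
$\|X\|^2\le nP$, without $F$. For $1\le t\le\sigma^2$, let $p_t$ be the density
of $X+\sqrt tN$, let $q_t$ be that of $\mathcal N(0,(P+t)I)$, and let
$D_t=D(p_t\|q_t)$. Expanding the mutual informations against $q_1$ and
$q_{\sigma^2}$ gives
\begin{equation}\label{def}
nR_s-I(X;Y)+I(X;Z)=c_0(nP-\E\|X\|^2)+(D_1-D_{\sigma^2}),
\end{equation}
where $c_0=\frac1{2(P+1)}-\frac1{2(P+\sigma^2)}>0$. Both terms on the right are
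nonnegative.

Let $B_u$, $0\le u\le1$, be a standard Brownian motion in $\mathbb R^n$,
independent of $(W,X)$. Put
\[
\xi_u=uX+B_u,\qquad Y=\xi_1,\qquad \Xh_u=\E[X|W,\xi_u],\qquad
\iota_u=\log\frac{p(\xi_u|X)}{p(\xi_u|W)} .
\]
Integrals without limits are over $[0,1]$. We use three known results.
\begin{enumerate}
\item[(a)] In the filtration of $(W,\xi)$, the process
$\bar B_u=\xi_u-\int_0^u\Xh_t\,dt$ is a Brownian motion, and
\cite[Ch.~7]{ls}
\begin{equation}\label{iota}
\iota_u=\frac12\int_0^u\|X-\Xh_t\|^2dt+\int_0^u\ip{X-\Xh_t}{dB_t}.
\end{equation}
\item[(b)] If $\bar B$ is a Brownian motion and $\zeta$ is adapted and square
integrable, then \cite[Prop.~1]{lehec}
\[
D\Big(\bar B_1+\int\zeta_u\,du\ \Big\|\ \mathcal N(0,I)\Big)
\le\frac12\int\E\|\zeta_u\|^2du .
\]
\item[(c)] If $\Gamma_u$ is the covariance matrix of $X$ given $(W,\xi_u)$, then
$\frac{d}{du}\E\|X-\Xh_u\|^2=-\E\,\mathrm{tr}\,\Gamma_u^2$ \cite{pp}. In
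particular $\int\E\,\mathrm{tr}\,\Gamma_u^2\,du\le nP$.
\end{enumerate}

Define
\[
b(u)=\kappa(1+uQ),\qquad \omega(u)=b(u)^2-2ab(u)(1+uP),
\]
\[
j_u=\E[\iota_u|W,X]\in[0,2nP],\qquad \Phi=\omega(1)j_1-\int\omega'(u)j_u\,du .
\]
The stochastic integral in (\ref{iota}) has variance $O(n)$. Given $(W,X)$, the
gradient of $\iota_u$ with respect to $B_u$ is $X-\Xh_u$. So the Gaussian
Poincar\'e inequality gives $\E(\iota_u-j_u)^2=O(n)$. Integration by parts now
yields
\begin{equation}\label{phi}
\E\Big|\int\omega(u)\|X-\Xh_u\|^2du-2\Phi\Big|=O(\sqrt n).
\end{equation}

\textit{Step 2: removing $F$ and making $\Phi$ nearly constant.} Compute $\Phi$
under the conditional law of $(W,X)$ given $F$, and let $F'=\lfloor\Phi\rfloor$.
This variable takes $O(n)$ values. For each value of $(F,F')$, let $\Delta_1$ be
the quantity (\ref{def}) under the conditional law, $\epsilon_1$ the conditional
error probability, and $\pi$ the probability of $F'$ given $F$. We have
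$\E\Delta_1\le\Delta+H(F')$, and so
\[
\E\big[\Delta_1+\sqrt n\,\epsilon_1/\epsilon+\log(1/\pi)\big]\le\Delta+O(\sqrt n).
\]
Fix a value of $(F,F')$ that does no worse than the mean. From now on we work
under its conditional law, and compute all the objects of Step 1 under that law.
We have
\begin{equation}\label{sel}
\Delta_1\le\Delta+o(\nu),\qquad \epsilon_1=O(\epsilon\sqrt\Lambda),\qquad
\log(1/\pi)=o(n).
\end{equation}
Each value of $W$ now has probability at most $1/(\pi M)$. Fano's inequality and
(\ref{def}) give
\begin{equation}\label{first}
I(W;Y)\ge nR_s-o(n),\qquad \E\|X\|^2=nP-o(n).
\end{equation}

Conditioning on $F'$ changes $j_u$ by $-\E[\log r|W,X]$, where $r$ is the ratio
of the new density $p(\xi_u|W)$ to the old one. Data processing gives
$\E\log r\le\log(1/\pi)$. Also $\E r^{-1}\le1$, so
$\E|\log r|\le\log(1/\pi)+2=o(n)$. The old $\Phi$ was constant to within 1. Hence
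the new one satisfies
\begin{equation}\label{hom}
\E|\Phi-\E\Phi|=o(n).
\end{equation}

\textit{Step 3: the drift.} Put
\[
A_u=b(u)(X-\Xh_u),\qquad A'_u=a(X-PB_u),\qquad d_u=A_u-A'_u,
\]
\[
\mathcal E=\frac1n\int\|d_u\|^2du,\qquad s=\E\,\mathcal E=O(1),\qquad
g=-\frac1n\int\E\ip{A'_u}{d_u}\,du .
\]
We show that
\begin{equation}\label{two}
2g-s\ge V-o(1),\qquad \E|\mathcal E-s|=o(1).
\end{equation}

Let $\mu(u)=\E\|X-\Xh_u\|^2/n$. Expanding the squares and using (\ref{first}),
\[
2g-s=\frac1n\int\big(\E\|A'_u\|^2-\E\|A_u\|^2\big)du
=V_P-\int b(u)^2\mu(u)\,du-o(1).
\]
By (\ref{iota}), $I(u):=I(X;\xi_u|W)/n=\frac12\int_0^u\mu$. By (\ref{first}),
$I(1)\le C(P)-R_s+o(1)=C(Q)+o(1)$. Given $W$, the vector $\xi_u/u$ has the law of
$Y$ plus independent noise of variance $1/u-1$. The conditional entropy power
inequality \cite[Ch.~2]{ek} thus gives $e^{2I(u)}\ge1-u+ue^{2I(1)}$. Hence,
uniformly in $u$,
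\[
\int_u^1\mu(t)\,dt\le\log\frac{e^{2I(1)}}{1-u+ue^{2I(1)}}
\le\log\frac{1+Q}{1+uQ}+o(1)=\int_u^1\frac{Q\,dt}{1+tQ}+o(1).
\]
Since $b^2$ is positive and increasing, integration by parts gives
\[
\int b^2\mu\le\int\frac{b(u)^2Q}{1+uQ}\,du+o(1)
=\kappa^2Q\Big(1+\frac Q2\Big)+o(1).
\]
With (\ref{Vid}), this is the first half of (\ref{two}).

For the second half, write $X-PB_u=(1+uP)(X-\Xh_u)+r_u$, where
$r_u=(1+uP)\Xh_u-P\xi_u$. Then
\[
\|d_u\|^2=\omega(u)\|X-\Xh_u\|^2-2ab(u)\ip{X-\Xh_u}{r_u}+\|A'_u\|^2 .
\]
The integral of the first term is within $o(n)$ of a constant in $L^1$, by
(\ref{phi}) and (\ref{hom}). So is that of the third, by (\ref{first}) and
$\|X\|^2\le nP$. As $r_u$ is a function of $(W,\xi_u)$,
\[
\E|\ip{X-\Xh_u}{r_u}|\le\E\sqrt{r_u^{\mathsf T}\Gamma_ur_u}
\le(\E\|r_u\|^2)^{1/2}(\E\,\mathrm{tr}\,\Gamma_u^2)^{1/4}.
\]
By (c), the integral of this is $O(n^{3/4})$. This proves (\ref{two}).

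Now fix a small $\eta>0$, let $\bar s=s+\eta$, and define
\[
\lambda=\sqrt{\frac{2(1-2\eta)\Lambda}{n\bar s}},\qquad
Y'=Y+\lambda\int d_u\,du .
\]
Then $n\lambda$ has order $\nu$, and $\E\|Y'-Y\|^2=O(\Lambda)$.

\textit{Step 4: the conditional divergence falls.} We have
$d_u=\alpha(u)X+v_u$, where
\[
\alpha(u)=b(u)-a(1+uP),\qquad v_u=aP\xi_u-b(u)\Xh_u .
\]
The choice of $\kappa$ makes $\int\alpha=0$. Therefore
\[
Y'=Y+\lambda\int v_u\,du=\bar B_1+\int(\Xh_u+\lambda v_u)\,du,
\]
and the last integrand is adapted to $(W,\xi)$. Let $\varphi$ be the standard
normal density. By (b),
\[
D(Y'\|\varphi\,|\,W)\le\frac12\int\E\|\Xh_u+\lambda v_u\|^2du .
\]
For $\lambda=0$ this is an equality, by (\ref{iota}) and
$D(Y\|\varphi\,|\,W)=\frac12\E\|X\|^2-\E\iota_1$. Further,
$\E\ip{\Xh_u}{v_u}=\E\ip{X}{v_u}$, and $\log(\varphi/q)(y)$ is $-aP\|y\|^2/2$ plus
a constant. Hence
\[
D(Y\|q\,|\,W)-D(Y'\|q\,|\,W)\ge-\lambda\int\E\ip{X-aPY}{v_u}\,du-O(n\lambda^2).
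\]
Here $X-aPY=a(X-PB_1)$. We may replace $B_1$ by $B_u$, because $B_1-B_u$ is
independent of $v_u$. We may then replace $v_u$ by $d_u$, because
$\E\ip{A'_u}{X}$ does not depend on $u$ and $\int\alpha=0$. So
\begin{equation}\label{fall}
D(Y\|q\,|\,W)-D(Y'\|q\,|\,W)\ge n\lambda g-o(\nu).
\end{equation}

\textit{Step 5: the unconditional divergence falls by at most $\Delta+o(\nu)$.}
We use a regularity argument of the kind found in \cite{pw}. Let
$\phi_t=\log(p_t/q_t)$. De Bruijn's identity gives
$-\frac{d}{dt}D_t=\frac12\int_{\mathbb R^n}p_t\|\nabla\phi_t\|^2$. By (\ref{def})
there is thus a $t\in[1,\sigma^2]$ with
\[
\int_{\mathbb R^n}p_t\|\nabla\phi_t\|^2\le\frac{2\Delta_1}{\sigma^2-1}=O(\nu),
\qquad D_t\ge D_1-\Delta_1 .
\]
The Hessian of $\log p_t$ is a covariance matrix minus $I/t$, so
$\nabla^2\phi_t\succeq-I$. Add the same independent noise $N'$, of variance $t-1$,
to $Y$ and $Y'$. Data processing, Taylor's formula and the Cauchy--Schwarz
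inequality give
\[
D(Y'\|q)\ge D(Y'+N'\|q_t)\ge\E\phi_t(Y'+N')
\ge D_t-O(\sqrt{\nu\Lambda})-O(\Lambda).
\]
By (\ref{sel}),
\begin{equation}\label{eve}
D(Y\|q)-D(Y'\|q)\le\Delta+o(\nu).
\end{equation}

\textit{Step 6: the information about $W$ survives.} Let
$\Psi(w,y)=-\log\Pr(W=w|Y=y)$. Its gradient in $y$ is $\E[X|y]-\E[X|w,y]$, so
$\Psi$ is $2\sqrt{nP}$-Lipschitz in $y$. If $\Psi(W,Y)>\log2$, then either the
decoder errs or its conditional error probability given $Y$ exceeds $1/2$. Hence
$\Pr(\Psi(W,Y)>\log2)\le3\epsilon_1$.

Let $\tau$ be the first time $u$ at which $\int_0^u\|d_t\|^2dt=n\bar s$, with
$\tau=1$ if there is none. Put $Y''=Y+\lambda\int_0^\tau d_u\,du$. Then, by
(\ref{two}),
\begin{equation}\label{near}
\|Y''-Y\|\le\lambda\sqrt{n\bar s},\qquad
\E\|Y'-Y''\|\le\lambda\sqrt{n\,\E(\mathcal E-\bar s)^+}=o(\lambda\sqrt n).
\end{equation}
Let
\[
\Theta=\lambda\int_0^\tau\ip{d_u}{dB_u}+\frac{\lambda^2}2\int_0^\tau\|d_u\|^2du .
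\]
By Girsanov's theorem, under the measure with density $e^{-\Theta}$ the pair
$(W,Y'')$ has the original law of $(W,Y)$. The second term of $\Theta$ is at most
$(1-2\eta)\Lambda$. The first has mean zero and variance at most $2\Lambda$.
Splitting according to whether $\Theta\le(1-\eta)\Lambda$, and using (\ref{sel}),
\[
\Pr(\Psi(W,Y'')>\log2)\le3\epsilon_1e^{(1-\eta)\Lambda}+\frac2{\eta^2\Lambda}=o(1).
\]
On this exceptional event we still have $\Psi(W,Y'')\le\Psi(W,Y)+O(n\lambda)$, by
the first part of (\ref{near}). With the second part, this gives
\begin{equation}\label{surv}
H(W|Y')\le\E\Psi(W,Y')\le\E\Psi(W,Y'')+o(\nu)\le H(W|Y)+o(\nu).
\end{equation}

\textit{Step 7: conclusion.} We have $D(Y\|q\,|\,W)=I(W;Y)+D(Y\|q)$, and likewise
for $Y'$. So (\ref{fall}), (\ref{eve}) and (\ref{surv}) give
$\Delta\ge n\lambda g-o(\nu)$. By (\ref{two}),
\[
g\ge\frac{(V-\eta)+\bar s}{2}-o(1)\ge\sqrt{(V-\eta)\bar s}-o(1).
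\]
Thus $\Delta\ge\sqrt{2(1-2\eta)(V-\eta)}\,\nu-o(\nu)$ for every small $\eta>0$.
\done

To finish the proof of Theorem \ref{main}, take a stream code and give it
independent uniform messages. Let $\mathbf W$ denote the messages of the first
$K$ slots. Then
\[
(K-k_0)\log M\le I(\mathbf W;Y^K|Z^K)+H(\mathbf W|Y^K)+I(\mathbf W;Z^K).
\]
By Fano's inequality the second term is at most $K(\epsilon\log M+\log2)$. By
secrecy, $\mathbf W$ can be coupled to a uniform variable that is independent of
$Z^K$ and differs from $\mathbf W$ with probability at most $\delta$. Fano's
inequality then bounds the third term by $K\delta\log M+\log2$. As the channel is
memoryless and degraded, the first term is at most
\[
I(X^K;Y^K|Z^K)\le\sum_{k=1}^K\big[I(X_k;Y_k|Y^{k-1})-I(X_k;Z_k|Y^{k-1})\big].
\]
Each summand is at most $nR_s$. Letting $K\to\infty$, we find $k>k_0$ whose
summand is at least $(1-\epsilon-\delta)\log M-2$. In particular $\log M=O(n)$.
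For this slot, with $F=Y^{k-1}$,
\[
\Delta\le nR_s-\log M+O(\sqrt n).
\]
If $\log M\le nR_s-\sqrt{2V}\nu$ there is nothing to prove. Otherwise Lemma
\ref{conv} applies, since $W_k$ is independent of $Y^{k-1}$, and gives
$\log M\le nR_s-\sqrt{2V}\nu+o(\nu)$. \done

\textit{Comment}: Taking $T=S$ in Lemma \ref{slot} is ordinary superposition
coding with two Gaussian layers. It achieves the constant $V_0$ of (\ref{Vt}).
From $V=(1+a)t^*$ and $(2+Q)t^*\le1$ we get
\[
0<\frac{V_0-V}{V}=\frac{Q(2+Q)\,t^*}{2(1+a)(1+Q)^2}\le\frac18 .
\]
So the lists are what closes the gap to the converse, but the simple scheme is
always within a factor $9/8$ of the best constant.

\section{Examples}

\subsection{Comparison with Single-Slot Codes}

An ordinary wiretap code sends one message in one slot and has no key. Let
$a'=1/(1+Q)$ and
\[
V_c=1-\frac a{a'}-\frac{(a'-a)^2}{2}.
\]
This is the constant in the Gaussian converse of \cite{ysp}, which is stated
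there for fixed error and leakage. We check that it applies in our regime.

\begin{prop}
Under (\ref{regime}), a single-slot code whose error probability and total
variation leakage are both at most $\epsilon$ has rate at most
$R_s-(1-o(1))\sqrt{2V_c\Lambda/n}$. Moreover $V_c\ge(1+Q)V$.
\end{prop}

\textit{Proof}: Let
$L=\log\frac{p(Y|X)}{q_1(Y)}-\log\frac{p(Z|X)}{q_{\sigma^2}(Z)}$. This is the log
likelihood ratio of $P_{XYZ}$ against $P_{XZ}P^*_{Y|Z}$, where $P^*_{Y|Z}$ comes
from the Gaussian input. By \cite[Th.~12]{ysp}, $M\le2/\beta$, where $\beta$ is
the least type II error between these laws at type I error $3\epsilon$. Thus
$\Pr(L\le\gamma)\ge4\epsilon$ implies $M\le2e^\gamma/\epsilon$.

Given $\|X\|^2=np$, rotate $X$ to $\sqrt p\,(1,\ldots,1)$ and call the resulting
variable $L_p$. Then $L_p-L_P$ is $-c_0n(P-p)$ plus $\sqrt p-\sqrt P$ times a
centered normal variable of variance $O(n)$. So $L_p\le L_P+O(\Lambda)$ for all
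$p\le P$, outside an event of probability $o(\epsilon)$. The variable $L_P$ is a
sum of $n$ independent, identically distributed terms with mean $R_s$, variance
$V_c$ and exponential moments. By Cram\'er's moderate deviation theorem we may
take $\gamma=nR_s-(1-\eta)\sqrt{2V_c}\,\nu$ for any fixed $\eta\in(0,1)$.

Finally $V=(1+a)(a'-a)/(1+a')$, and so
\[
V_c-(1+Q)V=(a'-a)^2\Big[\frac1{a'(1+a')}-\frac12\Big]\ge0 .
\]
\done

Some values are given below. By (\ref{Vid}), $V$ is always smaller than $V_P$.
\begin{center}
\begin{tabular}{cc|ccc|c}
$P$ & $Q$ & $V_P$ & $V_c$ & $V$ & $V_c/V$\\ \hline
10 dB & 0 dB & 0.496 & 0.735 & 0.298 & 2.5\\
20 dB & 10 dB & 0.500 & 0.888 & 0.0750 & 11.8\\
30 dB & 20 dB & 0.500 & 0.899 & 0.00882 & 102
\end{tabular}
\end{center}
When the power grows and $\sigma^2$ is fixed, $V_c$ tends to $1-\sigma^{-2}$
while $V$ tends to zero.

\subsection{Urgent and Background Traffic}

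Remove Eve and fix $0<R<C(P)$. In each slot an urgent message arrives, uniform on
$\lceil e^{nR}\rceil$ values and independent of the past. It must be decoded at
the end of that slot with error probability at most $\epsilon$. Call $R_b$
achievable if codes over $K$ slots can also carry an independent background
message of $KnR_b$ nats, known to Alice from the start, with an error probability
that tends to zero as $K\to\infty$.

\begin{thm}
Under (\ref{regime}) and the power constraint in every slot, the supremum of the
achievable $R_b$ is
\[
C(P)-R-(1+o(1))\sqrt{\frac{2V(P,Q)\log(1/\epsilon)}{n}},\qquad
Q=(1+P)e^{-2R}-1 .
\]
\end{thm}

\textit{Proof}: Introduce a fictitious eavesdropper with signal to noise ratio
$Q$, so that $R_s=R$. By Fano's inequality, for large $K$ some slot has
$I(X_k;Y_k|Y^{k-1})\ge n(R+R_b)-O(\sqrt n)$. Since
$I(X_k;Z_k|Y^{k-1})\le nC(Q)$, that slot has
$\Delta\le n(C(P)-R-R_b)+O(\sqrt n)$. Lemma \ref{conv} gives the converse.

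For achievability, apply Lemma \ref{slot} with $M=\lceil e^{nR}\rceil$ and with
any $Q'\in(0,Q)$ in place of $Q$. Use one epoch of the tree code of Lemma
\ref{link}, with $G$ as the background message. By (i) and (ii), every $R_b$ with
$nR_b<I(X;Y)-\log M$ is achievable. Now let $Q'\uparrow Q$. \done

\section{Conclusion}

Under joint secrecy, earlier transmissions cannot raise the capacity of a wiretap
channel, but they can greatly reduce the delay needed to approach it. For the
Gaussian channel in the regime (\ref{regime}) we have found the exact constant.
Our codes use a long start-up period and growing memory, and we have not tried to
minimize either. The constant for general discrete channels, and the behavior at
a fixed error probability, are not determined here.

\end{document}
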